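# Superconvergence of Statistical Proper Orthogonal Decomposition in feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of performance caused by designing a controller on a Statistical POD (SPOD) basis is studied. This basis minimizes the mean squared projection error of closed-loop trajectories, and the minimum is the sum $\tau$ of the discarded eigenvalues. Available estimates for POD-based optimal control lead at best to an excess cost of first order in such a tail, and they use adjoint snapshots to reach it.

We show that the excess cost is of second order for linear self-adjoint dynamics, stable or not, once the snapshots include one impulse response per actuator. No adjoint snapshots or time derivatives are needed. For small $\tau$, the reduced regulator stabilizes the full system and has relative excess cost $O(\tau)$ from every initial state. Its expected excess cost is $O(\tau^2\log(1/\tau))$, and this rate is sharp, including the logarithm. On a finite horizon with convex control constraints the rate is $O(\tau^2)$. The constants do not depend on the mesh, even for Neumann boundary control. The proof identifies SPOD with the balanced truncation of an auxiliary stable system.

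## 1 Introduction

Optimal feedback laws for partial differential equations are usually computed on a reduced model and then applied to the original one. Proper Orthogonal Decomposition (POD) is a standard source of such models [2]. In the Statistical POD of Dolgov, Kalise and Saluzzi [1], the snapshots come from closed-loop trajectories with random data, so that unstable systems can be treated. Their analysis bounds the expected projection error. Their experiments measure something else: the extra cost $\mathcal E_J$ paid when the reduced controller acts on the full system. We ask at what rate $\mathcal E_J$ decays with the tail $\tau$ of the SPOD spectrum.

For linear-quadratic problems on a finite horizon, a priori estimates go back to Hinze and Volkwein [3]; see [4] for a recent account. They bound the control error by the projection errors of the optimal state and adjoint. If both are among the snapshots, the result is the square root of a tail, which involves time derivatives or energy norms of the modes. The corresponding excess cost is of first order in that tail. The infinite horizon estimates for value functions in [5, 6] also involve the square root of a tail, and they require a large discount factor.

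For Riccati feedback, POD bases have been built from adjoint simulations [7, 8]. Stabilization by a POD-reduced regulator is proved in [9], and a posteriori certificates for receding horizon control are given in [10]. We know of no estimate of second order in the tail of the state snapshots.

Balanced truncation has the error bound of Enns and Glover [11, 12], which is twice the sum of the neglected Hankel singular values. When the whole state is observed, these scale like square roots of POD eigenvalues. Squaring this bound, as in the perturbation theory of regulators [13], again gives first order.

Our argument uses two known facts. POD of impulse responses computes a controllability Gramian [14]. For a stable symmetric system with collocated inputs and outputs, the eigenvalues of that Gramian are themselves the Hankel singular values [15, 16]. These facts do not apply directly, because the closed loop is not symmetric, the open loop is not stable, and the cost observes the whole state.

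We show that the closed-loop Gramian $G$ nevertheless balances a stable symmetric system, obtained by subtracting a multiple of $G$ from the system matrix. We then express the error of the feedback gain through the truncation error of this system. The outcome is

$$
\mathcal E_J(x)\le C\tau\,J^{\rm opt}(x)\quad\text{for every }x,\qquad \mathbb E[\mathcal E_J]\le C\tau^2\log(1/\tau).
$$

Up to the logarithm, a root mean square projection error $\varepsilon$ therefore costs only $\varepsilon^4$. The one addition to the sampling of [1] is a closed-loop impulse response for each actuator, an object familiar from coprime factor reduction [17].

Section 2 fixes the setting and Section 3 constructs the auxiliary system. Section 4 proves the cost estimates. Section 5 shows that the logarithm, the symmetry and the excitation of the actuators are all needed. Section 6 checks the hypotheses for the linearized Burgers problem of [1].

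## 2 Background

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

### 2.1 Linear-quadratic control of symmetric dynamics

For a stabilizable pair $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times m}$, consider

$$
\dot y=Ay+Bu,\quad y(0)=x,\qquad J_T(u;x)=\int_0^T|y|^2+|u|^2\,dt. \tag{1}
$$

A mass matrix and a control weight can be absorbed into the coordinates. For $T=\infty$ the optimal cost is $x^\top Px$, where $P\succ0$ solves

$$
A^\top P+PA-PBB^\top P+I=0.
$$

The optimal gain is $K=B^\top P$, and $A_K=A-BK$ is Hurwitz. Along an optimal trajectory, the adjoint $p=Py$ satisfies $-\dot p=A^\top p+y$ and $u=-B^\top p$. Along any trajectory,

$$
\tfrac{d}{dt}\,y^\top Py=-|y|^2-|u|^2+|u+Ky|^2. \tag{2}
$$

We will use the following elementary facts.

**Lemma 1.** *Let $A=A^\top\preceq\alpha I$ with $\alpha\ge0$, and put $\Omega=(A^2+BB^\top)^{1/2}$. Then $\Omega\succeq(2\|P\|)^{-1}I$. For $0<\sigma\le(4\|P\|)^{-1}$, the optimal trajectory satisfies*

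$$
\int_0^\infty e^{2\sigma t}\big(|y|^2+|u|^2+|\dot p|^2\big)\,dt\le(3+\alpha\|P\|)\,x^\top Px.
$$

*Proof.* The Riccati equation gives $(A+P^{-1})^2=A^2+BB^\top$ and $A+P^{-1}=-PA_KP^{-1}$. By the second identity, the symmetric matrix $A+P^{-1}$ is positive definite. Hence it equals $\Omega$, and $\dot p=-\Omega p$. The matrix square root is monotone, so $\Omega\succeq-A$ and $P^{-1}=\Omega-A\preceq2\Omega$.

By (2), the derivative of $e^{2\sigma t}y^\top Py$ is at most $-\frac12e^{2\sigma t}(|y|^2+|u|^2)$. The first two terms therefore contribute at most $2x^\top Px$. Since $\Omega\succeq2\sigma I$, the third contributes at most

$$
p(0)^\top\Omega p(0)=x^\top Px+x^\top PAPx\le(1+\alpha\|P\|)\,x^\top Px.\qquad\square
$$

### 2.2 Statistical POD and the reduced feedback

Snapshots are generated with a gain $K_0$, optimal or not, such that $A_0=A-BK_0$ is Hurwitz. If the initial states have second moment matrix $\Sigma$, the snapshot Gramian is

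$$
G=\int_0^\infty e^{A_0t}\,\Sigma\, e^{A_0^\top t}\,dt,\qquad A_0G+GA_0^\top+\Sigma=0. \tag{3}
$$

Up to normalization, this is the Gramian of [1] for a long sampling interval. Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues, let $U\in\mathbb R^{d\times\ell}$ hold $\ell$ leading orthonormal eigenvectors, and put

$$
\tau=\sum_{j>\ell}\lambda_j.
$$

The reduced problem is (1) with data $A^\ell=U^\top AU$, $B^\ell=U^\top B$ and $U^\top x$. If it is stabilizable, we denote its Riccati solution by $P^\ell$ and set $P_{red}=UP^\ell U^\top$, $K_{red}=B^\top P_{red}$.

As in [1], the law $u=-K_{red}y$ is applied to the full system. The *excess cost* $\mathcal E_J(x)$ is the resulting value of $J_\infty$ minus $x^\top Px$. If this loop is stable, (2) shows that, along its trajectory,

$$
\mathcal E_J(x)=\int_0^\infty|Dy|^2\,dt,\qquad D=K-K_{red}. \tag{4}
$$

**Assumption A.** *The matrix $A$ is symmetric, and $\Gamma\ge1$ satisfies*

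$$
BB^\top\preceq\Gamma\,\Sigma,\qquad \max\{m,\ \|K_0\|,\ \|P\|,\ \operatorname{tr}G\}\le\Gamma.
$$

The first inequality says that the snapshots excite the actuators. It can always be enforced by adding the columns of $B$ to the sampled initial states $x_1,\dots,x_N$:

$$
\Sigma=\frac1N\sum_{i=1}^Nx_ix_i^\top+BB^\top. \tag{5}
$$

Assumption A holds throughout Sections 3 and 4. **The constants $C$ and the threshold $\tau_0\in(0,e^{-1}]$ depend only on $\Gamma$.** They do not depend on $d$, $\ell$, $N$, $\|A\|$, $\|B\|$ or any spectral gap of $G$.

Comparing the optimal cost with that of $K_0$ gives $\operatorname{tr}(P\Sigma)\le(1+\|K_0\|^2)\operatorname{tr}G$. Consequently

$$
\operatorname{tr}(P\Sigma)+\|B^\top PB\|+\|K\|\le C. \tag{6}
$$

## 3 Statistical POD as a balanced truncation

The auxiliary system is built from the snapshots themselves. It is used only in the analysis.

**Proposition 2.** *Let $c=2\Gamma^3$ and $S=cG-A$. Then*

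$$
SG+GS\succeq\tfrac12\Sigma+cG^2,\qquad S\succeq(2\Gamma)^{-1}I.
$$

*Proof.* By (3), $SG+GS=2cG^2+\Sigma-BK_0G-GK_0^\top B^\top$. The first claim follows from

$$
BK_0G+GK_0^\top B^\top\preceq c^{-1}BK_0K_0^\top B^\top+cG^2\preceq\tfrac12\Sigma+cG^2.
$$

Let $Sv=\theta v$ with $v\ne0$. Then $2\theta\,v^\top Gv\ge\frac12v^\top\Sigma v+c|Gv|^2$, so $\theta>0$ if $Gv\ne0$. If $Gv=0$, then $\Sigma v=0$ and $B^\top v=0$. In that case $A_0^\top v=-\theta v$, and again $\theta>0$. Thus $S\succ0$. Finally,

$$
S^2=A^2+c(SG+GS)-c^2G^2\succeq A^2+\tfrac c2\Sigma\succeq\Omega^2.
$$

Hence $S\succeq\Omega$, and Lemma 1 applies. $\square$

Put $F=(SG+GS)^{1/2}$. The stable system with state matrix $-S$, input matrix $F$ and output matrix $F^\top$ has both Gramians equal to $G$. Its balanced truncation is therefore its projection onto the SPOD basis.

Proposition 2 has two further consequences. First, $A\preceq c\Gamma I$, so Lemma 1 holds with a uniform constant. Second, we have factorizations

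$$
cG=FM_1,\qquad B=FM_2,\qquad\Sigma^{1/2}=FM_3,\qquad\|M_i\|\le C. \tag{7}
$$

Here we used that $XX^\top\preceq FF^\top$ implies $X=FM$ with $\|M\|\le1$.

Define

$$
R(s)=(sI+S)^{-1},\qquad R_\ell(s)=U(sI+U^\top SU)^{-1}U^\top,\qquad Z(s)=R(s)-R_\ell(s).
$$

Part (a) below is the Enns–Glover bound for symmetric systems, in nuclear norm. We prove it by the usual removal of one state at a time [11], since the same computation gives the other parts.

**Lemma 3.** *For any symmetric $S\succ0$ and any real $F$ with $FF^\top\preceq SG+GS$:*

- *(a) $\|F^\top Z(s)F\|_*\le2\tau$ for $\operatorname{Re}s\ge0$;*
- *(b) $\|G^{1/2}Z(s)F\|_*\le\tau/\sqrt{2\operatorname{Re}s}$ for $\operatorname{Re}s>0$;*
- *(c) $\|Z(s)F\|_F^2\le3\tau/\operatorname{Re}s$ for $\operatorname{Re}s>0$, and $\|S^{1/2}Z(0)F\|_F^2\le2\tau$.*

*Proof.* Work in the eigenbasis of $G$. Block inversion gives $R_k-R_{k-1}=w_kw_k^\top/\delta_k$. Here $w_k\in\mathbb C^d$ is supported on the first $k$ coordinates, its $k$th entry is $1$, and the first $k$ entries of $(sI+S)w_k$ are $0,\dots,0,\delta_k$.

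It follows that $w_k^*G(sI+S)w_k=\lambda_k\delta_k$. Taking twice the real part,

$$
|F^\top w_k|^2+2\operatorname{Re}s\,|G^{1/2}w_k|^2\le2\lambda_k|\delta_k|.
$$

Summing the rank one terms over $k>\ell$ gives (a). With the inequality $2ab\le a^2+b^2$ it also gives (b).

Let $X=Z(s)F$. We have $U^\top(sI+S)X=0$, and the columns of $RF-X$ lie in the range of $U$. Hence

$$
X^*(sI+S)X=(RF)^*(sI+S)X=F^\top X+(s-\bar s)(RF)^*X.
$$

At $s=0$, taking traces proves the last claim.

Now let $\operatorname{Re}s>0$. The bound $\int_0^\infty e^{-St}FF^\top e^{-St}dt\preceq G$ and the Cauchy–Schwarz inequality give $(RF)(RF)^*\preceq G/(2\operatorname{Re}s)$. By (b), $\|(RF)^*X\|_*\le\tau/(2\operatorname{Re}s)$. Taking traces,

$$
|s|\,\|X\|_F^2\le\big|\operatorname{tr}X^*(sI+S)X\big|\le2\tau+\frac{|s|\tau}{\operatorname{Re}s}\le\frac{3|s|\tau}{\operatorname{Re}s}.\qquad\square
$$

To reach the imaginary axis in (b) and (c), we use a classical result.

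**Theorem (Hadamard's three lines).** *Let a matrix function be analytic and bounded on the closed strip $a\le\operatorname{Re}s\le b$, with norm at most $m_a$ and $m_b$ on the two edges. For $0\le\theta\le1$, its norm on $\operatorname{Re}s=\theta a+(1-\theta)b$ is at most $m_a^\theta m_b^{1-\theta}$.*

**Lemma 4.** *Let $S=cG-A$ and $F=(SG+GS)^{1/2}$. If $\tau\le e^{-1}$, then*

$$
\sup_{\operatorname{Re}s\ge0}\|Z(s)F\|\le C\tau^{1/4},\qquad\|Z(0)F\|\le C\tau^{1/2},\qquad\|G^{1/2}Z(0)F\|\le C\tau\sqrt{\log(1/\tau)}.
$$

*Here and below, the logarithmic bounds are read as $0$ when $\tau=0$.*

*Proof.* The second bound and the case $\tau=0$ follow from Lemma 3(c).

Put $\sigma_0=(4\Gamma)^{-1}$, so that $S\succeq2\sigma_0I$. For $\operatorname{Re}s\ge-\sigma_0$,

$$
\|R(s)F\|_F^2\le4\operatorname{tr}\big(S^{-2}(SG+GS)\big)=8\operatorname{tr}(S^{-1}G)\le C.
$$

The same computation bounds $R_\ell(s)F$, because $G$ commutes with $UU^\top$. So $ZF$ is analytic and bounded by $C$ on this half plane. The first bound follows from Lemma 3(c) and the three lines theorem on $|\operatorname{Re}s|\le\sigma_0$.

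For the third bound, take $a=-\sigma_0$ and $b=\sigma_0/\log(1/\tau)$, and use Lemma 3(b) on the right edge. The point $s=0$ corresponds to $\theta=1/(1+\log(1/\tau))$, and $\tau^{-\theta}\le e$. $\square$

## 4 Excess cost of statistical POD

We write $E(t)=e^{-St}$ and $E_\ell(t)=Ue^{-U^\top SUt}U^\top$. We also put $L=cG-BK$, so that $A_K=L-S$. By (6) and (7), $L=FM_4$ with $\|M_4\|\le C$.

### 4.1 Error in the feedback gain

We first check that the reduced problem is uniformly well posed.

**Lemma 5.** *If $\tau\le\tau_0$, then $(A^\ell,B^\ell)$ is stabilizable and $\|P^\ell\|\le C$.*

*Proof.* Let $\operatorname{Re}s\ge0$. By Lemma 1,

$$
|(sI-A_K)^{-1}x|\le\int_0^\infty|e^{A_Kt}x|\,dt\le C(x^\top Px)^{1/2}.
$$

Since $\|L^\top PL\|\le C$, the matrix $(I-RL)^{-1}=I+(sI-A_K)^{-1}L$ has norm at most $C$. By Lemma 4, $\|ZL\|\le C\tau^{1/4}$. For small $\tau_0$, the matrix $I-R_\ell L=I-RL+ZL$ therefore also has an inverse of norm at most $C$.

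If $U^\top A_KU\zeta=s\zeta$, then $(I-R_\ell L)U\zeta=0$, so $\zeta=0$. Thus the gain $KU$ stabilizes the reduced system.

Its trajectory from $U^\top x$, lifted by $U$, has Laplace transform $(I-R_\ell L)^{-1}R_\ell x$. By Plancherel's theorem and (6), its cost is at most $C\int_0^\infty|E_\ell(t)x|^2dt\le C|x|^2$. $\square$

The next result isolates the leading term of the gain error. We will use it for both the upper and the lower bound.

**Proposition 6.** *Let $\tau\le\tau_0$ and $x=Ba$ with $|a|\le1$. Let $y$ be the optimal trajectory from $x$, and put $g=S\int_0^\infty y\,dt$. Then*

$$
\big|D^\top a-\tfrac12Z(0)g\big|\le C\sqrt\tau,\qquad\big|G^{1/2}\big(D^\top a-\tfrac12Z(0)g\big)\big|\le C\tau. \tag{8}
$$

*Moreover,*

$$
\|D\|^2\le C\tau,\qquad\operatorname{tr}(DGD^\top)\le C\tau^2\log(1/\tau). \tag{9}
$$

*Proof.* Note that $D^\top a=(P-P_{red})x$.

*Step 1: auxiliary trajectories.* With $f=cGy+Bu$, the optimality system reads $\dot y=-Sy+f$ and $-\dot p=-Sp+y+cGp$. In particular $g=x+\int_0^\infty f\,dt$, and

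$$
y(t)=E(t)x+\int_0^tE(t-t')f(t')\,dt',\qquad p(t)=\int_t^\infty E(t'-t)(y+cGp)(t')\,dt'.
$$

Define

$$
z(t)=E_\ell(t)x+\int_0^tE_\ell(t-t')f(t')\,dt',\qquad q(t)=\int_t^\infty E_\ell(t'-t)(z+cGp)(t')\,dt',
$$

and put $e=y-z$, $r=p-q$. With $\Pi=UU^\top$, we have

$$
\dot z=\Pi(Az+Bu+cGe),\qquad-\dot q=\Pi(Aq+z+cGr).
$$

*Step 2: duality.* Fix $w$ with $|w|\le1$. Let $(\tilde y,\tilde u,\tilde p)$ be the reduced optimal solution from $U^\top w$, with state and adjoint lifted by $U$. It satisfies

$$
\dot{\tilde y}=\Pi(A\tilde y+B\tilde u),\qquad-\dot{\tilde p}=\Pi A\tilde p+\tilde y,\qquad\tilde u=-B^\top\tilde p.
$$

Put $\tilde f=cG\tilde y+B\tilde u$. Using $u=-B^\top p$, we compute

$$
\tfrac d{dt}\big(\tilde y^\top q-\tilde p^\top z\big)=-\tilde f^\top r-(cG\tilde p)^\top e.
$$

Integrate over $(0,\infty)$, using $Px=q(0)+r(0)$ and $\tilde p(0)=P_{red}w$. With $\bar e(t)=\int_0^te$, an integration by parts gives

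$$
w^\top\big(D^\top a-r(0)\big)=\int_0^\infty\tilde f^\top r-(cG\dot{\tilde p})^\top\bar e\;dt. \tag{10}
$$

*Step 3: a single kernel.* Let $\Phi(t)=\int_0^t(E-E_\ell)$. Then $\Phi(\infty)=Z(0)$, the Laplace transform of $\Phi$ is $Z(s)/s$, and

$$
\bar e(t)=\Phi(t)x+\int_0^t\Phi(t-t')f(t')\,dt'. \tag{11}
$$

By symmetry, the state and the adjoint evolve under the same semigroup. Composing the two evolutions produces the kernel

$$
\int_{\max(t,t')}^\infty E(\rho-t)E(\rho-t')\,d\rho=\frac12\int_{|t-t'|}^\infty E(\rho)\,d\rho,
$$

and likewise for $E_\ell$. Insert the formulas for $y,z$ into those for $p,q$, and integrate the term containing $cGp$ by parts. This yields

$$
r(t)-\tfrac12Z(0)g=-\tfrac12\Phi(t)x-\tfrac12\int_0^\infty\Phi(|t-t'|)f(t')\,dt'-\int_t^\infty\Phi(t'-t)\,cG\dot p(t')\,dt'. \tag{12}
$$

*Step 4: estimates.* By Lemma 5, we can choose $\sigma>0$, depending only on $\Gamma$, with $8\sigma\max(\|P\|,\|P^\ell\|)\le1$. Apply Lemma 1 to the full and the reduced problem. Together with (6) and (7), it lets us write

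$$
x=F\xi,\quad f=F\varphi,\quad cG\dot p=F\psi,\quad\tilde f=F\tilde\varphi,\quad cG\dot{\tilde p}=F\tilde\psi,
$$

where

$$
|\xi|+\|e^{\sigma t}(\varphi,\psi)\|_{L^2}+\|e^{2\sigma t}(\tilde\varphi,\tilde\psi)\|_{L^2}\le C.
$$

In particular, $g=F\gamma$ with $|\gamma|\le C$.

For a matrix $H$, let $\eta_H=\sup_{\operatorname{Re}s=\sigma}\|HZ(s)F\|_F$. Plancherel's theorem gives

$$
\int_0^\infty e^{-2\sigma t}\|H\Phi(t)F\|_F^2\,dt\le\frac{\eta_H^2}{2\sigma}. \tag{13}
$$

Since $|t-t'|\le t+t'$, the Cauchy–Schwarz inequality in (11) and (12) yields

$$
\big|H\big(r(t)-\tfrac12Z(0)g\big)\big|+|H\bar e(t)|\le C\big(\|H\Phi(t)F\|+e^{\sigma t}\eta_H\big). \tag{14}
$$

First take $H=F^\top$. By Lemma 3(a), $\eta_H\le2\tau$ and $|F^\top Z(0)g|\le C\tau$. By (13) and (14), the functions $e^{-2\sigma t}F^\top r$ and $e^{-2\sigma t}F^\top\bar e$ have $L^2$ norm at most $C\tau$.

The integrand in (10) equals $\tilde\varphi^\top F^\top r-\tilde\psi^\top F^\top\bar e$. Since $w$ was arbitrary,

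$$
|D^\top a-r(0)|\le C\tau.
$$

Next use (14) at $t=0$, where $\Phi$ vanishes, with $H=I$ and with $H=G^{1/2}$. Lemma 3 gives $\eta_I\le C\sqrt\tau$ and $\eta_{G^{1/2}}\le C\tau$. This proves (8). Finally, (9) follows from (8), Lemma 4, the relation $g=F\gamma$ and the bound $m\le\Gamma$. $\square$

### 4.2 The infinite horizon problem

We can now prove the main result.

**Theorem 7.** *Under Assumption A, there are $\tau_0,C>0$, depending only on $\Gamma$, such that the following holds whenever $\tau\le\tau_0$.*

*(i) The reduced problem is stabilizable, $A-BK_{red}$ is Hurwitz, and*

$$
\mathcal E_J(x)\le C\tau\;x^\top Px\qquad\text{for every }x\in\mathbb R^d.
$$

*(ii) For every random initial state with $\mathbb E[xx^\top]\preceq\kappa\Sigma$,*

$$
\mathbb E[\mathcal E_J(x)]\le C\kappa\,\tau^2\log(1/\tau).
$$

*Proof.* By (9), we may decrease $\tau_0$ so that $\|D\|\le\frac12$. Under $u=-K_{red}y$, identity (2) gives $\frac d{dt}y^\top Py\le-\frac34|y|^2$. So the loop is stable. As in Lemma 1, it also follows that $\int_0^\infty e^{t/(2\Gamma)}|y|^2dt\le4x^\top Px$, and hence $\|y\|_{L^1}^2\le Cx^\top Px$.

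By (4), $\mathcal E_J\le\|D\|^2(x^\top Px+\mathcal E_J)$. With (9), this proves (i).

For (ii), write the loop as $\dot y=A_0y+B(K_0-K_{red})y$. Variation of constants and Young's convolution inequality give

$$
\|Dy\|_{L^2}\le\|De^{A_0t}x\|_{L^2}+\|De^{A_0t}B\|_{L^2}\,\|K_0-K_{red}\|\,\|y\|_{L^1}.
$$

The square of the first term has mean at most $\kappa\operatorname{tr}(DGD^\top)$. In the second term, $\|De^{A_0t}B\|_{L^2}^2\le\Gamma\operatorname{tr}(DGD^\top)$ and $\|K_0-K_{red}\|\le C$, while $\mathbb E\|y\|_{L^1}^2\le C\kappa$ by (6). Now apply (9). $\square$

Part (i) holds for any number of samples in (5), and for initial states unrelated to them. Part (ii) reaches the rate of the exact distribution after finitely many samples, with no Monte Carlo remainder.

**Corollary 8.** *Let $x$ be an affine function of a standard Gaussian vector $\mu\in\mathbb R^M$. Suppose that Assumption A holds for $\Sigma^*=\mathbb E[xx^\top]+BB^\top$, and let $\tau^*$ be the corresponding tail. Build the basis from (5) with $N\ge C(M+\log(2/\delta))$ independent samples. Then, with probability at least $1-\delta$,*

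$$
\mathbb E_x[\mathcal E_J(x)]\le C(\tau^*)^2\log(1/\tau^*)
$$

*for every $\ell$ such that $\tau^*$ is below a threshold depending only on $\Gamma$.*

*Proof.* The vector $(1,\mu)$ is isotropic and sub-Gaussian. By [18, Theorem 5.39], for such $N$ its empirical second moment lies between $\frac12I$ and $2I$ with probability at least $1-\delta$.

On this event $\frac12\Sigma^*\preceq\Sigma\preceq2\Sigma^*$. The Gramian and its eigenvalues are monotone in $\Sigma$, so $\tau\le2\tau^*$. Apply Theorem 7 with $\kappa=2$ and with $2\Gamma$ in place of $\Gamma$. $\square$

### 4.3 Finite horizon and control constraints

The error indicators of [1] also compare optimal control signals on a finite horizon. In that setting we need neither the logarithm nor the smallness of $\tau$.

Let $U_{ad}\subseteq\mathbb R^m$ be closed and convex, with $0\in U_{ad}$. Let $u^*$ and $u^*_{red}$ minimize the full cost $J_T$ and the reduced cost $J_T^\ell$ over $L^2(0,T;U_{ad})$. The basis is still the one defined by (3).

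**Theorem 9.** *Under Assumption A, if $\mathbb E[xx^\top]\preceq\kappa\Sigma$, then*

$$
\mathbb E\|u^*-u^*_{red}\|_{L^2}^2\le\mathbb E\big[J_T(u^*_{red};x)-J_T(u^*;x)\big]\le C_T\,\kappa\,\tau^2,
$$

*where $C_T$ depends only on $\Gamma$ and $T$.*

*Proof.* Let $Q=J_T-J_T^\ell$, which is a quadratic functional, and let $\bar u=\frac12(u^*+u^*_{red})$. By strong convexity and the optimality of both controls,

$$
\|u^*_{red}-u^*\|_{L^2}^2\le J_T(u^*_{red})-J_T(u^*)\le Q(u^*_{red})-Q(u^*)=\langle\nabla Q(\bar u),u^*_{red}-u^*\rangle.
$$

The excess cost is therefore at most $\|\nabla Q(\bar u)\|_{L^2}^2$.

Put $\Psi(t)=\int_0^t(e^{A\rho}-Ue^{A^\ell\rho}U^\top)\,d\rho$. Since $A$ is symmetric, expanding $\int_0^T|y|^2$ produces the kernel

$$
\int_{\max(t,t')}^Te^{A(2\rho-t-t')}\,d\rho=\frac12\int_{|t-t'|}^{2T-t-t'}e^{A\rho}\,d\rho.
$$

The same holds for $A^\ell$. Hence

$$
\nabla Q(u)(t)=B^\top\big[\Psi(2T-t)-\Psi(t)\big]x+\int_0^TB^\top\big[\Psi(2T-t-t')-\Psi(|t-t'|)\big]Bu(t')\,dt'.
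$$

Let $\omega=c\Gamma$ and $S'=\omega I-A=S+(\omega I-cG)$. Then $S'\succ0$ and $S'G+GS'\succeq FF^\top$. Lemma 3(a) for $S'$ and Plancherel's theorem give

$$
\int_0^\infty e^{-2\omega t}\|F^\top\Psi(t)F\|_F^2\,dt\le\frac{2\tau^2}{\omega}.
$$

Using (7), we obtain $\mathbb E\|\nabla Q(\bar u)\|_{L^2}^2\le C_T\tau^2\big(\kappa+\mathbb E\|\bar u\|_{L^2}^2\big)$.

To bound $\bar u$, compare both optimal controls with $u=0$ and use $U(U^\top S'U)^{-1}U^\top\preceq S'^{-1}$. This gives $\|\bar u\|_{L^2}^2\le\frac12e^{2\omega T}x^\top S'^{-1}x$. Finally, $\Sigma\preceq2(S'G+GS')$ implies $\mathbb E[x^\top S'^{-1}x]\le4\kappa\operatorname{tr}G$. $\square$

## 5 Sharpness of the estimates

All examples in this section use optimal snapshots ($K_0=K$) from a single initial state ($\Sigma=xx^\top$). The excess cost is evaluated at that same state.

Suppose that $K_{red}$ is stabilizing. Writing its loop as $\dot y=A_Ky+BDy$ and using (4) and Young's inequality, we get

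$$
\operatorname{tr}(DGD^\top)=\|De^{A_Kt}x\|_{L^2}^2\le\big(1+\|De^{A_Kt}B\|_{L^1}\big)^2\,\mathcal E_J(x). \tag{15}
$$

This does not require $A$ to be symmetric.

### 5.1 The logarithm is necessary

**Proposition 10.** *Let $A=-\operatorname{diag}(a_1,\dots,a_d)$ with $a_j=1+j/d$. Let $B=x=d^{-1/2}(1,\dots,1)^\top$ and $\ell=d-1$. Then Assumption A holds with $\Gamma=1$, and $0<\tau\le1/(2d)$. There is an absolute constant $c_0>0$ such that, for all large $d$,*

$$
\mathcal E_J(x)\ge c_0\,\tau^2\log(1/\tau).
$$

*Proof.* Comparison with $u=0$ gives $P\preceq\frac12I$. Hence $\|K\|\le\frac12$ and $\operatorname{tr}G\le\frac12$. The pair $(A,B)$ is controllable, so $G\succ0$. This proves the first assertions. It remains to show that $\mathcal E_J(x)\ge\tau^2d/C$ and $\log(1/\tau)\le Cd$.

*The excess cost.* The matrix $-A_K$ has symmetric part at least $\frac12I$ and norm at most $\frac52$. So $\Theta=-A_K^{-1}$ has norm at most $2$ and symmetric part at least $\frac4{25}I$. With $Y=\Theta x=\int_0^\infty y\,dt$, equation (3) becomes

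$$
\Theta G+G\Theta^\top=YY^\top. \tag{16}
$$

Let $v$ be the discarded unit eigenvector, so that $Gv=\tau v$. From (16),

$$
(v^\top Y)^2=2\tau\,v^\top\Theta v\ge\tfrac4{25}\tau,\qquad|G^{-1/2}Y|^2=2\operatorname{tr}\Theta\ge\tfrac4{25}d.
$$

Applying (16) to $v$ gives $G^{1/2}\Theta^\top v=(v^\top Y)G^{-1/2}Y-\tau G^{-1/2}\Theta v$. Since $G\succeq\tau I$, it follows that

$$
|G^{1/2}\Theta^\top v|\ge\tfrac4{25}\sqrt{\tau d}-2\sqrt\tau.
$$

From $\Theta=(S-L)^{-1}$ we obtain $\Theta^\top v=S^{-1}v+\Theta^\top L^\top S^{-1}v$. The last term has norm at most $C\sqrt\tau$, because $L=FM_4$, $S\succeq I$ and

$$
|F^\top S^{-1}v|^2=v^\top(GS^{-1}+S^{-1}G)v\le2\tau.
$$

Only one mode is discarded, so $Z(0)=S^{-1}vv^\top S^{-1}/(v^\top S^{-1}v)$. With $g=SY$, we find

$$
|G^{1/2}Z(0)g|\ge|v^\top Y|\,|G^{1/2}S^{-1}v|\ge\tfrac8{125}\tau\sqrt d-C\tau.
$$

By (8), $\operatorname{tr}(DGD^\top)\ge\tau^2d/C$ for large $d$. The factor in (15) is bounded, so $\mathcal E_J(x)\ge\tau^2d/C$.

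*The size of $\tau$.* Let $G_o=\int_0^\infty e^{At}BB^\top e^{At}dt$. We have

$$
e^{At}B=e^{A_Kt}B+\int_0^te^{A_K(t-t')}B\,Ke^{At'}B\,dt',\qquad\|Ke^{At}B\|_{L^1}\le\tfrac12.
$$

Young's inequality, applied after multiplying by an arbitrary row vector, gives $G_o\preceq\frac94G$.

The entries of $G_o$ are $1/(d(a_i+a_j))$. Moreover,

$$
\prod_{j\ne i}|a_i-a_j|=\frac{(i-1)!\,(d-i)!}{d^{d-1}}\ge(2e)^{-d}.
$$

Cauchy's determinant formula now yields

$$
\operatorname{tr}G_o^{-1}=d\sum_i2a_i\prod_{j\ne i}\Big(\frac{a_i+a_j}{a_i-a_j}\Big)^2\le4d^2(8e)^{2d}.
$$

Since $1/\tau\le\frac94\operatorname{tr}G_o^{-1}$, we conclude that $\log(1/\tau)\le Cd$. $\square$

### 5.2 Without symmetry the second order is lost

Take $\ell=1$ and

$$
A=\begin{pmatrix}0&1\\ \varepsilon&-1\end{pmatrix},\qquad B=x=\begin{pmatrix}1\\0\end{pmatrix}.
$$

At $\varepsilon=0$ we have $K=(1,\frac12)$, $G=\operatorname{diag}(\frac12,0)$ and $K_{red}=(1,0)$, and $K_{red}$ is stabilizing. These objects are continuous in $\varepsilon$ near $0$. So every part of Assumption A other than symmetry holds uniformly.

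For $\varepsilon\ne0$ the pair $(A,B)$ is controllable, so $\tau>0$, and $\tau\to0$ as $\varepsilon\to0$. The discarded eigenvector $v$ satisfies $|Dv|\to\frac12$, and $\operatorname{tr}(DGD^\top)\ge\tau|Dv|^2$. By (15),

$$
\liminf_{\varepsilon\to0}\ \mathcal E_J(x)/\tau>0.
$$

### 5.3 Without excitation there is no estimate

Take $\ell=1$, $A=\operatorname{diag}(1,-1)$, $B=(1,1)^\top$ and $x=(0,1)^\top$. The decaying solution of the optimality system is

$$
y=e^{-t}x,\qquad p=\tfrac12e^{-t}(-1,1)^\top,\qquad u=0.
$$

Hence $U=x$ and $\tau=0$.

The reduced regulator is $u=-(\sqrt2-1)y_2$. In the full system it gives $y_2=e^{-\sqrt2t}$ and

$$
\dot y_1=y_1-(\sqrt2-1)e^{-\sqrt2t},\qquad y_1(0)=0.
$$

So $y_1$ is unbounded and $\mathcal E_J(x)=\infty$, although the basis represents the optimal trajectory exactly.

## 6 Neumann boundary control for the linearized Burgers equation

Linearizing the first test problem of [1] at the origin gives

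$$
\partial_ty=\nu\Delta y+\alpha y\quad\text{in }\Xi=(0,1)^2.
$$

The boundary conditions are $\nu\partial_ny=u(t)$ on the side $\xi_1=0$ and zero flux elsewhere. The equation is unstable for $\alpha>0$.

We assume $0\le\alpha<\nu\pi^2$. This is necessary for stabilizability, since the control does not act on the mode $\cos(\pi\xi_2)$. The unstable test of [1], with $\nu=0.02$ and $\alpha=0.2$, lies just outside this range.

Take any conforming finite element space that contains the constants, with $L^2$-orthonormal coordinates. Then $A$ is symmetric. Let $|x|_{-1}$ be the norm dual to the $H^1$ norm on this space. We have $|x|_{-1}\le|x|$. The trace theorem bounds $|B|_{-1}$ uniformly in the mesh, even though $|B|$ diverges under refinement.

Choose $K_0y=(1+\alpha)\int_\Xi y$. Then the mean of $y$ and the control decay like $e^{-t}$. On functions of zero mean, the quadratic form of $-A$ is uniformly equivalent to the squared $H^1$ norm. Test the equation for the zero mean part $y_\perp$ with $(-A)^{-1}y_\perp$. This gives

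$$
\int_0^\infty|e^{A_0t}x|^2\,dt\le C_{\nu,\alpha}\,|x|_{-1}^2.
$$

This estimate bounds $\|P\|$. For the ensemble (5), it also bounds $\operatorname{tr}G$. So Assumption A holds with $\Gamma$ depending only on $\nu$, $\alpha$ and $\frac1N\sum_i\|x_i\|_{L^2}^2$. The same is true for optimal snapshots, by (6) and the inequality $\operatorname{tr}G\le\operatorname{tr}(P\Sigma)$.

Theorems 7 and 9 therefore hold uniformly in the mesh, at the price of one additional trajectory.

**Remark.** Suppose that this basis is used to reduce the nonlinear Burgers system, which is then controlled by the reduced State-Dependent Riccati feedback of [1]. The Jacobian of the full closed loop at the origin is $A-BK_{red}$. Theorem 7 thus gives local exponential stability of the semidiscrete nonlinear system whenever $\tau\le\tau_0$.

## Concluding remarks

For self-adjoint linear dynamics with excited actuators, the worst-case expected excess cost of the SPOD regulator is of exact order $\tau^2\log(1/\tau)$. To reach a tolerance $\varepsilon$ in the cost, it is enough to truncate at $\tau\approx\sqrt{\varepsilon/\log(1/\varepsilon)}$, where first order estimates require $\tau\approx\varepsilon$. The impulse responses cannot simply be omitted, since without them even $\tau=0$ does not ensure stability.

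The cost estimates concern linear dynamics, the $L^2$ state cost and random initial conditions, with snapshots integrated over the whole half line. We have not treated random coefficients or snapshots of nonlinear dynamics. Section 5.2 shows that a second order theory for general flows must use more than the state snapshots and impulse responses considered here.
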